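# Local Steps Can Destabilize Gradient Recycling: Order-Tight Learning-Rate Thresholds for Strongly Convex Federated Learning with Random Participation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning with gradient recycling (FL-GR) replaces each missing upload by the last cumulative gradient received from that device. We ask whether the safe learning rate depends on the number of local steps behind a recycled gradient. We consider $L$-smooth, strongly convex losses with condition number $\kappa$, and $\lambda$ full-batch local steps of size $\eta$ with $\varepsilon=\eta\lambda L\le 1/2$. Scheduling is random and independent across rounds, and each device is heard with probability $1/n$. With one local step, a constant $\varepsilon$ is safe for every $n$. We prove that every $\lambda\ge2$ has two thresholds instead, both tight up to absolute constants. Below $\varepsilon\asymp n^{-1/3}$, FL-GR converges linearly to the fixed point of federated averaging, and above it that point can be locally unstable. Below $\varepsilon\asymp n^{-1/5}$, the iterates stay bounded in mean square and converge linearly if the devices share a minimizer. Above it, the mean-square error can grow exponentially even with a shared minimizer. For $\kappa$ above an absolute constant, the best worst-case convergence time constant is therefore $\Theta(n+\kappa)$ for one local step, $\Theta(n+n^{1/5}\kappa)$ for several steps with a shared minimizer, and $\Theta(n+n^{1/3}\kappa)$ for several steps in general.**

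***Index Terms*—Federated learning, gradient recycling, local updates, stability, unreliable transmission**

## I. Introduction

In wireless federated learning (FL), the server hears from few devices in each round, because resource blocks are scarce and uploads fail. Chen, Yi, Liu, and Nallanathan [1] address this with FL-GR, in which the server averages the latest upload of every device, however old it is. As in federated averaging (FedAvg) [2], an upload is the sum of the gradients along $\lambda$ local steps. The analysis in [1] requires $\eta\le1/(2\lambda L)$, a condition that does not involve the network. This work determines how that condition must change to guarantee convergence under random participation.

### A. Related Works

Throughout, $n$ is the mean number of rounds between two receptions from one device, and $\varepsilon=\eta\lambda L$.

With one local step, FL-GR is the stochastic average gradient (SAG) method. Under uniform sampling, SAG converges linearly at step $1/(16L)$ with time constant $O(n+\kappa)$ [3]. A recent unified analysis of SAG and its relatives, also without local steps, is given in [4].

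Recycling with local steps appears in MIFA [5]. Its strongly convex guarantee uses decaying learning rates, which satisfy $\varepsilon=O(1/n)$ under random participation. FedVARP [6] gives fresh uploads the unbiased weights of SAGA [7]. The bounds in [1] assume bounded gradients and contain an additive constant, so they do not decide stability.

Two lines of work are closest to ours. Morin and Giselsson [8] study SAG for $1/L$-cocoercive operators and prove convergence for steps below $1/((n+1)L)$. They give numerical evidence, using averaged rotations, that this is tight for that class. Averages of local gradients along gradient descent are cocoercive, so their theorem covers FL-GR with one upload per round and $\varepsilon$ of order $1/n$.

Charles and Rush [9] show that the update produced by several local steps need not be a gradient field, although it is one for quadratic losses [10]. For smooth strongly convex losses this does not prevent convergence of full-participation FedAvg, which is a contraction [11]. The adverse effect of rotation on momentum methods is known from games [12].

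### B. Motivations and Contributions

A recycled upload lies between two known cases. It is less regular than a gradient, for which constant $\varepsilon$ suffices, and more regular than a general cocoercive operator, for which the guarantee is $\varepsilon=O(1/n)$. Quadratic examples cannot locate it in this range. Under Assumptions 1 and 2 below and $\varepsilon\le1/2$, we obtain the following results.

- We prove global linear convergence of FL-GR for $\varepsilon\le cn^{-1/3}$, with no bound on gradients or data heterogeneity. For $\varepsilon\le cn^{-1/5}$ we prove mean-square boundedness, and linear convergence when the devices share a minimizer. These ranges exceed the one obtained from [8] by factors of order $n^{2/3}$ and $n^{4/5}$.
- We show that both exponents are optimal for every $\lambda\ge2$. Regularized squared-hinge losses in the plane make the minimizer locally unstable when $\varepsilon\ge Cn^{-1/3}$. They make the mean-square error grow exponentially when $\varepsilon\ge Cn^{-1/5}$.
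- We deduce the optimal worst-case time constant in each case. Our theorems also allow a separate server learning rate, which shows how to recover $O(n+\kappa)$ for any $\lambda$.

### C. Organization and Notations

Section II gives the model. Section III presents the convergence guarantees, and Section IV the matching lower bounds. Section V works out an example of moderate size, and Section VI concludes. Proofs are in the Appendix. The constants in $O(\cdot)$, $\Theta(\cdot)$, and $\asymp$ are absolute, and $s_+=\max\{s,0\}$.

TABLE I. NOTATION SUMMARY

| Notation | Definition |
|---|---|
| $K$; $q=1/n$ | Number of devices; reception probability |
| $\eta$; $\lambda$; $\gamma$ | Local learning rate; number of local steps; server learning rate |
| $\varepsilon=\eta\lambda L$; $\nu=\gamma L$ | Normalized local and server rates |
| $P_k$; $P$ | Upload of device $k$; average upload |
| $w^\circ$; $\zeta$ | FedAvg fixed point; heterogeneity at $w^\circ$ |

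## II. System Model and Learning Mechanism

### A. Federated Learning System

Device $k\in\{1,\dots,K\}$ holds a loss $F_k:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1K\sum_kF_k$.

*Assumption 1.* Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

Given a model $w$, device $k$ sets $u_k^0(w)=w$ and computes

$$u_k^{l+1}(w)=u_k^l(w)-\eta\nabla F_k(u_k^l(w)),\qquad P_k(w)=\frac1\lambda\sum_{l=0}^{\lambda-1}\nabla F_k(u_k^l(w)).\tag{1}$$

For $\eta\le1/L$, a gradient step is a contraction. Hence the maps $\nabla F_k\circ u_k^l$ and $P_k$ are $L$-Lipschitz. The lengths of successive local steps do not increase, so for $j\le l$,

$$\|\nabla F_k(u_k^l(w))-\nabla F_k(u_k^j(w))\|\le\eta L(l-j)\|\nabla F_k(w)\|.\tag{2}$$

Let $P=\frac1K\sum_kP_k$. The FedAvg map $w\mapsto w-\eta\lambda P(w)=\frac1K\sum_ku_k^\lambda(w)$ is a contraction, so $P$ has a unique zero $w^\circ$. Put $\zeta=\frac1K\sum_k\|\nabla F_k(w^\circ)\|$.

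By (2), $\|\nabla F(w^\circ)\|\le\varepsilon\zeta$. The point $w^\circ$ minimizes $F$ if $\lambda=1$. It also does so if the devices share a minimizer, and then $\zeta=0$.

### B. FL with Gradient Recycling

Let $\xi_{k,t}=1$ if device $k$ is scheduled and decoded in round $t$, and $\xi_{k,t}=0$ otherwise. The recursion is

$$G_{k,t}=\xi_{k,t}P_k(w_t)+(1-\xi_{k,t})G_{k,t-1},\qquad \bar G_t=\frac1K\sum_kG_{k,t},\qquad w_{t+1}=w_t-\gamma\bar G_t.\tag{3}$$

FL-GR [1, Eqs. (6)–(7)] with full-batch gradients is the case $\gamma=\eta\lambda$, that is, $\nu=\varepsilon$.

The initial model $w_0$ and array $(G_{k,-1})_k$ are deterministic. We call $G_{k,-1}=0$ the *cold start*, as in [1], and $G_{k,-1}=P_k(w_0)$ the *warm start*, as in [5].

### C. Communication Model

*Assumption 2.* The vectors $\xi_t=(\xi_{k,t})_k$ are independent across rounds. They satisfy $\mathbb E\xi_{k,t}=q=1/n$ and $\operatorname{Cov}(\xi_t)\preceq qI$, where $2\le n\le K$.

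For example, assign $M$ resource blocks to a uniformly random set of $M$ devices, and let uploads succeed independently with probability $p$. Then $n=K/(pM)$, and $q_2:=\mathbb E\xi_{j,t}\xi_{k,t}\le q^2$ for $j\ne k$. Thus $\operatorname{Cov}(\xi_t)=(q-q_2)I+(q_2-q^2)\mathbf 1\mathbf 1^\top\preceq qI$. The case $p=1$ is the selection rule of [1, Sec. V-B].

Define $w_{-1}=w_0+\gamma\bar G_{-1}$, and let $\mathbb E_t$ denote expectation given all rounds before $t$. Then (3) gives the heavy-ball relation

$$\mathbb E_t[w_{t+1}-w_t]=(1-q)(w_t-w_{t-1})-q\gamma P(w_t).\tag{4}$$

### D. Problem Formulation

We measure the initial error by

$$R_0^2=\|w_0-w^\circ\|^2+\frac1{KL^2}\sum_k\|G_{k,-1}-P_k(w^\circ)\|^2.\tag{5}$$

Fix a participation law and a class of losses. Let $W_t$ be the supremum of $\mathbb E\|w_t-w^\circ\|^2/R_0^2$ for FL-GR over that class, in all dimensions, and over all initial states with $R_0>0$. The worst-case time constant and its optimal value are

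$$T(\eta)=\inf\Big\{T>0:\sup_te^{t/T}W_t<\infty\Big\},\qquad T^*=\inf_{0<\eta\le1/(2\lambda L)}T(\eta),\tag{6}$$

with $\inf\emptyset=\infty$. Our aim is to find the safe learning rates and the order of $T^*$.

## III. Convergence Analysis

By (4), recycling acts as momentum with friction $1/n$. Such weak friction tolerates only a small departure of $P$ from a gradient field. The following lemma measures that departure.

**Lemma 1.** *Let Assumption 1 hold and $\varepsilon\le1/2$. There are nonnegative functions $\Phi,\Psi,\rho$ such that, for all $w,w'$ and with $x=w-w^\circ$,*

$$\tfrac\mu8\|x\|^2\le\Phi(w)\le\tfrac L2\|x\|^2,\qquad\Phi(w)\le\Psi(w)\le\tfrac32\Phi(w),\tag{7}$$

$$\langle P(w),x\rangle\ge\Phi(w),\qquad\tfrac1K\textstyle\sum_k\|P_k(w)-P_k(w^\circ)\|^2\le2L\Phi(w),\tag{8}$$

$$\Psi(w')\ge\Psi(w)+\langle P(w),w'-w\rangle-\rho(w)\|w'-w\|.\tag{9}$$

*If $\lambda=1$, then $\rho=0$. In general,*

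$$\rho(w)^2\le\min\big\{2L\varepsilon^2\Phi(w),\ \varepsilon^4\big(2L\Phi(w)+\zeta^2\big)\big\}.\tag{10}$$

*Proof.* See Appendix A. □

The potential $\Psi$ averages Bregman divergences along the local trajectories and adds a squared-gradient correction. Such corrections are familiar from backward error analysis [13]. The inequality (9), however, is global and needs no higher derivatives. The two bounds in (10) produce the two thresholds.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $\varepsilon\le1/2$, and $\nu\le1/56$. Put $r=\min\{\gamma\mu/32,\ 1/(12n)\}$.*

*(i) If $\lambda=1$ or $n\nu\varepsilon^2\le1/16$, then from every initial state,*

$$\mathbb E\|w_t-w^\circ\|^2\le6(1+n\nu)^2(1-r)^tR_0^2.\tag{11}$$

*(ii) If $n\nu\varepsilon^4\le1/16$, then (11) holds with $8n\gamma^2\varepsilon^4\zeta^2/r$ added to its right-hand side.*

*Proof.* See Appendix B. □

For FL-GR, the two conditions read $n\varepsilon^3\le1/16$ and $n\varepsilon^5\le1/16$. The case $\lambda=1$ recovers the order of the SAG rate in [3].

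*Remark 1.* For quadratic losses, $P_k$ is the gradient of a quadratic with curvature in $[\mu/2,L]$. The case $\lambda=1$ applies to these surrogate losses, so no threshold in $n$ arises. Any matching lower bound must use non-quadratic losses.

## IV. Instability and the Optimal Learning Rate

### A. An Instability Criterion

Identify $\mathbb R^2$ with $\mathbb C$, and write $\bar w$ for the conjugate of $w$. The next lemma uses only the conditional mean (4), so it does not depend on the size of the sampling noise.

**Lemma 2.** *Let $P:\mathbb C\to\mathbb C$ be Lipschitz with $P(0)=0$, and let $\alpha,\beta>0$. Suppose that, for one fixed choice of sign and all $w$,*

$$\operatorname{Re}\big(\bar w\,\gamma P(w)\big)\le\alpha|w|^2,\qquad\pm\operatorname{Im}\big(\bar w\,\gamma P(w)\big)\ge\beta|w|^2,\qquad(2n-1)\beta^2>2\alpha.\tag{12}$$

*Then every square-integrable adapted process that satisfies (4), with $w_{-1}=w_0\ne0$, has $\limsup_t(\mathbb E|w_t|^2)^{1/t}>1$.*

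*Proof.* See Appendix C. □

### B. Matching Lower Bounds

Both constructions give the devices rotated copies of a single loss. Averaging over devices then suppresses the anisotropy of the uploads and retains their rotation.

**Theorem 2.** *Let Assumption 2 hold, $\lambda\ge2$, $\kappa\ge4$, and $\varepsilon,\nu\le1/2$. Suppose that $n\nu\varepsilon^2\ge10^5$. Then there are losses on $\mathbb R^2$ satisfying Assumption 1, with $w^\circ=\arg\min F=0$, and a number $\vartheta>1$ with the following property. For every sufficiently large $t$ there is $r_t>0$ such that, under the warm start,*

$$\|\mathbb Ew_t\|\ge\vartheta^t\|w_0\|\qquad\text{whenever }\|w_0\|\le r_t.$$

*Proof.* See Appendix D. □

The warm start has $R_0^2\le2\|w_0\|^2$, so Theorem 2 excludes every bound of the form (11). This instability is local. Theorem 1(ii) keeps the iterates bounded up to the second threshold, and the next result shows that boundedness fails beyond it.

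**Theorem 3.** *There are absolute constants $C$ and $\kappa_0\ge4$ such that the following holds. Let Assumption 2 hold, $\lambda\ge2$, $\kappa\ge\kappa_0$, and $\varepsilon,\nu\le1/2$. Suppose that $n\nu\varepsilon^4\ge C$. Then there are losses on $\mathbb R^2$ satisfying Assumption 1, all minimized at $0$, such that under the cold start every $w_0\ne0$ gives*

$$\limsup_{t\to\infty}\big(\mathbb E\|w_t\|^2\big)^{1/t}>1.$$

*Proof.* See Appendix E. □

Thus $\eta\le1/(2\lambda L)$ does not ensure stability when $n$ is large. This does not contradict [1], whose bounded-gradient assumption rules out such growth in advance.

### C. Optimal Time Constant

**Corollary 1.** *Let Assumption 2 hold and $\kappa\ge\kappa_0$. For FL-GR on losses satisfying Assumption 1,*

$$T^*=\begin{cases}\Theta(n+\kappa),&\lambda=1,\\ \Theta(n+n^{1/5}\kappa),&\lambda\ge2,\text{ losses with a shared minimizer},\\ \Theta(n+n^{1/3}\kappa),&\lambda\ge2,\text{ all such losses}.\end{cases}\tag{13}$$

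*Proof.* See Appendix F. □

The staleness process is the same in all three cases. Hence no staleness statistic can account for the differences in (13). Up to constants, the whole loss occurs on passing from one local step to two.

*Remark 2.* The penalty can be removed by separating the two learning rates. With $\gamma=1/(56L)$ and $\varepsilon\le\frac12n^{-1/2}$, Theorem 1 gives time constant $O(n+\kappa)$ for every $\lambda$. With a shared minimizer, $\varepsilon\le\frac12n^{-1/4}$ suffices. For $\lambda\ge2$ and $\kappa\ge\kappa_0$, Theorems 2 and 3 show that these orders cannot be enlarged at this server rate.

## V. A Numerical Example

The constants above are not optimized, and Theorems 2 and 3 apply only for large $n$. At the classical step $\eta=1/L$, which lies outside the range $\varepsilon\le1/2$, the same mechanism acts on small networks. Take $K=100$, ten uniformly chosen uploads per round, and $\lambda=5$, the sizes used in [1]. Then $n=10$.

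Start from $f(v)=\frac L4\|v\|^2-v_1$. Its local iterates $u^0,\dots,u^4$ from $0$ are distinct. Given symmetric matrices $H_l$ with eigenvalues in $(0,L)$, add to $f$ the function

$$\sum_{l=0}^4\tfrac12\,\chi\big(\log\|v-u^l\|\big)\,(v-u^l)^\top\big(H_l-\tfrac L2I\big)(v-u^l).$$

Here $\chi$ is smooth, equals $1$ on a left half-line, and decreases to $0$ with $|\chi'|,|\chi''|\le\delta$. We shift it so that the five summands have disjoint supports.

On the $l$-th support, the new Hessian is $\chi H_l+(1-\chi)\frac L2I+O(\delta L)$. For small $\delta$, the new loss is therefore $L$-smooth and strongly convex. Its local iterates from $0$ are unchanged, and near $u^l$ it is quadratic with Hessian $H_l$.

Choose $I-H_l/L$ close to the orthogonal projection onto the line at angle $l\pi/12$. The product of these five projections is $w\mapsto\cos^4(\pi/12)\,e^{i\pi/3}\operatorname{Re}w$. Give the devices rotated copies of the loss, as in Appendix D. Near $0$ we get $\gamma P(w)=\gamma aw$, with $\gamma a$ arbitrarily close to

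$$1-\tfrac12\cos^4(\pi/12)\,e^{i\pi/3}\approx0.782-0.377i.$$

Since $19\times0.376^2>2\times0.783$, condition (12) holds for this linear map. The last part of Appendix D then gives the conclusion of Theorem 2. The minimizer is thus unstable for FL-GR, although full-participation FedAvg converges to it linearly with the same $\eta$ and $\lambda$.

## VI. Conclusion

For smooth strongly convex losses under random participation, a second local step changes the safe normalized learning rate of FL-GR. It falls from a constant to order $n^{-1/3}$ for linear convergence and to order $n^{-1/5}$ for boundedness.

Our analysis uses full-batch gradients and equal reception probabilities, and it does not cover the staleness-aware scheduler of [1]. We have not determined the long-run motion between the two thresholds, the sharp constants, or the threshold for identical losses.

## Appendix

### A. Proof of Lemma 1

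Suppress the device index, and define

$$x_l=u^l(w)-u^l(w^\circ),\qquad g_l=\nabla F_k(u^l(w))-\nabla F_k(u^l(w^\circ)),$$

$$B_l=F_k(u^l(w))-F_k(u^l(w^\circ))-\langle\nabla F_k(u^l(w^\circ)),x_l\rangle.$$

Let $\operatorname{avg}$ denote the average over all $k$ and $0\le l<\lambda$. Then $P(w)=\operatorname{avg}g_l$ and $x_l=x-\eta\sum_{j<l}g_j$. Set

$$\Phi=\operatorname{avg}B_l,\qquad\Psi=\operatorname{avg}\Big(B_l+\frac\eta2\sum_{j<l}\|g_j\|^2\Big),\qquad\rho=\eta L\operatorname{avg}\sum_{j<l}\|g_l-g_j\|.$$

The standard inequalities for smooth strongly convex functions [14, Sec. 2.1] give

$$\max\Big\{\frac\mu2\|x_l\|^2,\ \frac{\|g_l\|^2}{2L}\Big\}\le B_l\le\min\Big\{\frac L2\|x_l\|^2,\ \langle g_l,x_l\rangle-\frac{\|g_l\|^2}{2L}\Big\}.\tag{14}$$

Contractivity and $\|g_j\|\le L\|x\|$ yield $(1-\varepsilon)\|x\|\le\|x_l\|\le\|x\|$. Also, $\operatorname{avg}\|g_l\|^2\le2L\Phi$, and so $\Psi-\Phi\le\varepsilon\Phi$. This proves (7). Jensen's inequality gives the second part of (8).

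For the first part of (8), use (14) and $\eta\le1/L$:

$$\sum_l\langle g_l,x\rangle=\sum_l\langle g_l,x_l\rangle+\frac\eta2\Big\|\sum_lg_l\Big\|^2-\frac\eta2\sum_l\|g_l\|^2\ge\sum_lB_l.$$

Next, let primes denote values at $w'$. Convexity of $F_k$ and of the squared norm gives

$$B_l'-B_l\ge\langle g_l,x_l'-x_l\rangle=\langle g_l,w'-w\rangle-\eta\sum_{j<l}\langle g_l,g_j'-g_j\rangle,$$

$$\tfrac12\|g_j'\|^2-\tfrac12\|g_j\|^2\ge\langle g_j,g_j'-g_j\rangle.$$

Combining and averaging these inequalities, we obtain

$$\Psi(w')-\Psi(w)\ge\langle P(w),w'-w\rangle-\eta\operatorname{avg}\sum_{j<l}\langle g_l-g_j,\,g_j'-g_j\rangle.$$

Since $\|g_j'-g_j\|\le L\|w'-w\|$, (9) follows.

It remains to bound $\rho$. For $\lambda=1$ its defining sum is empty. In general, the triangle inequality gives $\rho\le\varepsilon\operatorname{avg}\|g_l\|\le\varepsilon\sqrt{2L\Phi}$.

For the second bound, let $s_k=\|g_0\|+2\|\nabla F_k(w^\circ)\|$. Applying (2) at $w$ and at $w^\circ$ gives $\|g_l-g_j\|\le\eta L(l-j)s_k$. In particular $\|g_0\|\le\|g_l\|+s_k/2$, so $s_k\le2\|g_l\|+4\|\nabla F_k(w^\circ)\|$ for every $l<\lambda$. Since $\sum_{0\le j<l<\lambda}(l-j)=(\lambda^3-\lambda)/6$,

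$$\rho\le\frac{\varepsilon^2}{6K}\sum_ks_k\le\frac{\varepsilon^2}3\big(\sqrt{2L\Phi}+2\zeta\big).$$

Squaring proves (10).

### B. Proof of Theorem 1

Write $x_t=w_t-w^\circ$, and let $\Phi_t,\Psi_t,\rho_t$ be the values at $w_t$. Define

$$m_t=n\gamma\bar G_{t-1}=n(w_{t-1}-w_t),\qquad z_t=x_t-(1-q)m_t,$$

$$U_t=n\bar G_t-(n-1)\bar G_{t-1},\qquad Y_t=\frac1K\sum_k\|G_{k,t}-P_k(w^\circ)\|^2.$$

Here $z_t$ is the usual auxiliary sequence for the heavy-ball method [15], and $U_t$ is the SAGA estimator [7]. Direct substitution gives

$$z_{t+1}=z_t-\gamma U_t,\qquad m_{t+1}=(1-q)m_t+\gamma U_t,$$

$$U_t=P(w_t)+\frac nK\sum_k(\xi_{k,t}-q)\big(P_k(w_t)-G_{k,t-1}\big).$$

Thus $\mathbb E_tU_t=P(w_t)$. By Assumption 2 and (8), the conditional variance of $U_t$ is at most

$$\frac n{K^2}\sum_k\|P_k(w_t)-G_{k,t-1}\|^2\le4L\Phi_t+2Y_{t-1}.$$

Using (8) again,

$$\mathbb E_t\|U_t\|^2\le6L\Phi_t+2Y_{t-1},\qquad\mathbb E_tY_t\le(1-q)Y_{t-1}+2qL\Phi_t.\tag{15}$$

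Expanding the two squares yields

$$\begin{aligned}\mathbb E_t\big[\|z_{t+1}\|^2+\|m_{t+1}\|^2\big]={}&\|z_t\|^2+(1-q)^2\|m_t\|^2-2\gamma\langle P(w_t),x_t\rangle\\&+4\gamma(1-q)\langle P(w_t),m_t\rangle+2\gamma^2\mathbb E_t\|U_t\|^2.\end{aligned}\tag{16}$$

Apply (9) with $w=w_t$ and $w'=w_{t-1}$, followed by Young's inequality:

$$4\gamma\langle P(w_t),m_t\rangle\le4n\gamma(\Psi_{t-1}-\Psi_t)+q\|m_t\|^2+4n\gamma^2\rho_t^2.\tag{17}$$

Now let

$$V_t=\|z_t\|^2+\|m_t\|^2+\Big(4(n-1)+\frac13\Big)\gamma\Psi_{t-1}+8n\gamma^2Y_{t-1}.$$

Combining (8), (15)–(17), and $\Psi_t/3\le\Phi_t/2$, we get

$$\mathbb E_tV_{t+1}\le V_t-q\|m_t\|^2-\frac\gamma3\Psi_{t-1}-4\gamma^2Y_{t-1}-\Big(\frac32-28\nu\Big)\gamma\Phi_t+4n\gamma^2\rho_t^2.\tag{18}$$

We have $\frac32-28\nu\ge1$. By Lemma 1, $4n\gamma^2\rho_t^2\le\gamma\Phi_t/2+E$, where $E=0$ in case (i) and $E=4n\gamma^2\varepsilon^4\zeta^2$ in case (ii). By (7), the last two terms of (18) therefore sum to at most $E-\gamma\mu\|x_t\|^2/16$. On the other hand,

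$$\tfrac12\|x_t\|^2\le V_t\le2\|x_t\|^2+3\|m_t\|^2+4n\gamma\Psi_{t-1}+8n\gamma^2Y_{t-1}.\tag{19}$$

Comparing (18) and (19) term by term gives $\mathbb E_tV_{t+1}\le(1-r)V_t+E$. Hence

$$\mathbb E\|x_t\|^2\le2(1-r)^tV_0+2E/r.$$

Finally, $\|\bar G_{-1}\|^2\le Y_{-1}$ because $P(w^\circ)=0$. It follows that $\|m_0\|\le n\nu R_0$ and $\|x_{-1}\|^2\le(1+\nu^2)R_0^2$. Then $\Psi_{-1}\le LR_0^2$ by (7), and (19) gives $V_0\le3(1+n\nu)^2R_0^2$.

### C. Proof of Lemma 2

Suppose that the limit superior is at most $1$. Put $\delta_t=w_{t+1}-w_t$ and fix $\theta\in(0,1)$. The following sums over $t\ge0$ converge absolutely, and $S>0$:

$$S=\sum\theta^t\mathbb E|w_t|^2,\qquad D=\sum\theta^t\mathbb E|\delta_t|^2,$$

$$J=\sum\theta^t\mathbb E[\bar w_t\delta_t],\qquad Q=\sum\theta^t\mathbb E[\bar w_t\gamma P(w_t)].$$

Let $\sigma=\theta(1-q)$. Multiply (4) by $\theta^t\bar w_t$, take expectations, and sum. Since $\delta_{-1}=0$ and $\bar w_t\delta_{t-1}=\bar w_{t-1}\delta_{t-1}+|\delta_{t-1}|^2$,

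$$(1-\sigma)J=\sigma D-qQ.\tag{20}$$

The identity $|w_{t+1}|^2-|w_t|^2=2\operatorname{Re}(\bar w_t\delta_t)+|\delta_t|^2$ gives $2\operatorname{Re}J+D\le(\theta^{-1}-1)S$. The real part of (20) then yields

$$(1+\sigma)D\le(2q\alpha+\theta^{-1}-1)S.$$

The imaginary part of (20) and the Cauchy–Schwarz inequality yield

$$q\beta S\le(1-\sigma)|J|\le(1-\sigma)\sqrt{SD}.$$

Therefore $(1+\sigma)q^2\beta^2\le(1-\sigma)^2(2q\alpha+\theta^{-1}-1)$. Letting $\theta\uparrow1$ gives $(2n-1)\beta^2\le2\alpha$, which contradicts (12).

### D. Proof of Theorem 2

*The loss.* For $v=(v_1,v_2)$ and $s\in(0,\infty]$, let

$$f(v)=\frac L8\Big(\|v\|^2+(v_1+v_2)^2+(v_1-s)_+^2\Big)-v_1.$$

Its Hessians on $\{v_1<s\}$ and $\{v_1>s\}$ are, respectively,

$$A=\frac L4\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\frac L4\begin{pmatrix}3&1\\1&2\end{pmatrix}.$$

Both have eigenvalues in $[L/4,L]$. Let $u^l$ and $P_f$ be the maps (1) for $f$. Since $\nabla f(0)=(-1,0)$ and $\varepsilon<1$, (2) shows that the first coordinate of $u^l(0)$ is strictly increasing for $0\le l\le\lambda$.

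Let $j=\lfloor\lambda/2\rfloor$. Compute $u^{j-1}(0)$ and $u^j(0)$ with $s=\infty$, and then fix $s$ strictly between their first coordinates. This choice does not change those two iterates. Hence $u^\lambda$ is affine near $0$, with linear part

$$N=(I-\eta B)^{\lambda-j}(I-\eta A)^j.$$

*Its rotation.* Interpolating at the two eigenvalues of $A$ gives $(I-\eta A)^j=c_AI-s_AA$ for scalars $c_A,s_A$. By the mean value theorem, $s_A\ge\eta j(1-\eta L)^j$. Likewise, $(I-\eta B)^{\lambda-j}=c_BI-s_BB$ with $s_B\ge\eta(\lambda-j)(1-\eta L)^{\lambda-j}$. Thus

$$N-N^\top=s_As_B(BA-AB)=\frac{s_As_BL^2}{16}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Since $j(\lambda-j)\ge2\lambda^2/9$ and $(1-\eta L)^\lambda\ge1/2$, we have $|N_{12}-N_{21}|\ge\varepsilon^2/144$.

The linear part of $P_f$ near $0$ is $(I-N)/(\eta\lambda)$. In complex notation, $P_f(w)=p_0+aw+b\bar w$ there, with

$$|a|\le L,\qquad|\operatorname{Im}a|=\frac{|N_{12}-N_{21}|}{2\eta\lambda}\ge\frac{\varepsilon L}{288}.$$

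Let $\omega=e^{2\pi i/K}$ and $F_k(w)=f(\omega^{-k}w)$. Near $0$,

$$P_k(w)=\omega^kP_f(\omega^{-k}w)=\omega^kp_0+aw+\omega^{2k}b\bar w.$$

As $K\ge n\ge3$, we get $P(w)=aw$ near $0$. So $w^\circ=0$, and by symmetry $0$ minimizes $F$. The linear map $w\mapsto aw$ satisfies (12) with $\alpha=\nu$ and $\beta=\nu\varepsilon/288$, because $(n-\frac12)\nu\varepsilon^2>288^2$.

*Growth of the mean.* Consider the deterministic recursion

$$c_{t+1}-c_t=(1-q)(c_t-c_{t-1})-q\gamma a\,c_t.\tag{21}$$

By Lemma 2, it has a characteristic root of modulus greater than $1$. The two roots have product $1-q$, so they are distinct.

Under the warm start, $\|\bar G_t\|\le L\max_{0\le t'\le t}\|w_{t'}\|$. Hence $\|w_t\|\le(1+\nu)^t\|w_0\|$ on every sample path. For fixed $t$ and small enough $w_0$, all iterates up to round $t$ thus lie where $P(w)=aw$.

By (4), $\mathbb Ew_t=c_tw_0$, where $c_t$ solves (21) with $c_{-1}=1+\gamma a$, $c_0=1$, and $c_1=1-\gamma a$. Since $c_{-1}c_1\ne c_0^2$, this sequence is not geometric, so both roots occur in it. Therefore $|c_t|\ge\vartheta^t$ for some $\vartheta>1$ and all large $t$.

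### E. Proof of Theorem 3

We first treat $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is an absolute constant chosen below.

*The loss.* Let

$$f(v)=\frac L8\Big(\|v\|^2+(v_1)_+^2+(v_1+v_2)_+^2\Big).$$

Then $\nabla f(v)=Hv$, where $H=\frac L4\hat H$ is constant on each of four sectors and has eigenvalues in $[L/4,L]$. The last column below gives the change of $v^\top\hat H^3v$ along the unit arc of each sector.

| Sector | $\hat H$ | $\hat H^3$ | Change |
|---|---|---|---|
| $(-90^\circ,-45^\circ)$ | $\begin{pmatrix}2&0\\0&1\end{pmatrix}$ | $\begin{pmatrix}8&0\\0&1\end{pmatrix}$ | $4.5-1$ |
| $(-45^\circ,90^\circ)$ | $\begin{pmatrix}3&1\\1&2\end{pmatrix}$ | $\begin{pmatrix}35&20\\20&15\end{pmatrix}$ | $15-5$ |
| $(90^\circ,135^\circ)$ | $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ | $\begin{pmatrix}14&13\\13&14\end{pmatrix}$ | $1-14$ |
| $(135^\circ,270^\circ)$ | $I$ | $I$ | $0$ |

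The changes sum to $1/2$. Put $v=e^{i\phi}$, and let a dot denote $d/d\phi$. It follows that

$$\int_0^{2\pi}\langle H^3v,\dot v\rangle\,d\phi=\frac{L^3}{256}.\tag{22}$$

*Its circulation.* Let $g_l(\phi)=\nabla f(u^l(v))$. These functions are Lipschitz, with $\|g_l\|\le L$ and $\|\dot g_l\|\le L$ almost everywhere. Since $u^l=v-\eta\sum_{j<l}g_j$,

$$\frac d{d\phi}\Big(f(u^l)+\frac\eta2\sum_{j<l}\|g_j\|^2\Big)=\langle g_l,\dot v\rangle-\eta\sum_{j<l}\langle g_l-g_j,\dot g_j\rangle.$$

Define $\Omega(\phi)=\langle P_f(v),\dot v\rangle=\operatorname{Im}(\bar vP_f(v))$. Integrating around the circle and averaging over $l$ gives

$$\int_0^{2\pi}\Omega\,d\phi=\frac\eta\lambda\sum_{0\le j<l<\lambda}\int_0^{2\pi}\langle g_l-g_j,\dot g_j\rangle\,d\phi.\tag{23}$$

All local iterates lie within distance $\varepsilon$ of $v$. If $v$ is farther than $\varepsilon$ from the four boundary rays, they stay in one sector, and $g_l=H(I-\eta H)^lv$. For these angles,

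$$\begin{aligned}\langle g_l-g_j,\dot g_j\rangle&=-\eta\sum_{m=j}^{l-1}\langle H^3(I-\eta H)^{m+j}v,\dot v\rangle\\&=-\eta(l-j)\big(\langle H^3v,\dot v\rangle+O(\varepsilon L^3)\big).\end{aligned}$$

The remaining angles have measure $O(\varepsilon)$. On them, (2) bounds the integrand by $\eta(l-j)L^3$ in absolute value. Substituting into (23) and using (22),

$$\int_0^{2\pi}\Omega\,d\phi=-\frac{(1-\lambda^{-2})\,\varepsilon^2L}6\Big(\frac1{256}+O(\varepsilon)\Big).$$

Hence there are absolute constants $\varepsilon_0,c>0$ such that the mean of $\Omega$ is at most $-2c\varepsilon^2L$ whenever $\lambda\ge2$ and $\varepsilon\le\varepsilon_0$.

*Averaging over devices.* Take $F_k(w)=f(\omega^{-k}w)$ with $\omega=e^{2\pi i/K}$. Each $F_k$ is minimized at $0$. The map $P_f$ is positively homogeneous of degree one. So for $w\ne0$, the ratio $\operatorname{Im}(\bar wP(w))/|w|^2$ is the average of $\Omega$ over $K$ equally spaced angles.

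The function $\Omega$ is $2L$-Lipschitz, so this average is within $2\pi L/K$ of the mean of $\Omega$. Since $K\ge n\ge C/\varepsilon^4$, this error is at most $c\varepsilon^2L$ when $C$ is large.

The first two inequalities of (12) thus hold with $\alpha=\nu$ and $\beta=c\nu\varepsilon^2$. The third holds once $C>2/c^2$. The cold start has $w_{-1}=w_0$, so Lemma 2 applies.

For general $\varepsilon\le1/2$, use the same construction with $2\varepsilon_0L$ in place of $L$. This multiplies $C$ by an absolute constant, and Assumption 1 holds for $\kappa\ge\kappa_0:=2/\varepsilon_0$.

### F. Proof of Corollary 1

Let $b=0$, $1/5$, and $1/3$ in the three cases, respectively. With $\nu=\varepsilon=n^{-b}/56$, Theorem 1 gives $T(\eta)\le1/r=O(n+n^b\kappa)$.

Conversely, $T(\eta)<\infty$ forces $\varepsilon=O(n^{-b})$. For $b=0$ this is the constraint in (6). For $b=1/5$ it follows from Theorem 3, and for $b=1/3$ from Theorem 2. It therefore suffices to prove

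$$T(\eta)\ge\max\{n/2,\ \kappa/(8\varepsilon)\}.$$

Take $F_k(w)=\frac\mu2\|w\|^2$ and the cold start. Then $\gamma P(w)=hw$, where $h=1-(1-\eta\mu)^\lambda\in(0,\varepsilon/\kappa]$. We have $\mathbb Ew_t=c_tw_0$, where $c_t$ has characteristic polynomial

$$\pi(z)=(z-1)(z-1+q)+qhz.$$

Since $c_{-1}=c_0\ne c_1$, the sequence is not geometric. So $\limsup_t|c_t|^{1/t}$ equals the largest root modulus $\varrho$, and $1/T(\eta)\le-2\log\varrho$.

The roots have product $1-q$, so $\varrho^2\ge1-q$ and $T(\eta)\ge n/2$. If $h>q/4$, this already gives $T(\eta)\ge1/(8h)$. If $h\le q/4$, then $\pi(1-2h)\le0<\pi(1)$, so $\varrho\ge1-2h$ and again $T(\eta)\ge1/(8h)$. As $h\le\varepsilon/\kappa$, the claim follows.
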